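# Fiducial covariance estimation with unknown zeros in exponentially high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Hannig, Lai and Lee proposed to estimate a Gaussian covariance matrix $\Sigma=AA^T$ through the generalized fiducial distribution of a sparse $p\times p$ matrix $A$ whose zeros are unknown. The method is intended for $p$ larger than the sample size $n$, but they analyzed it only for fixed $p$ and, apart from clique models, known zeros. We prove that it remains valid when $p$ is exponentially large. We assume that candidate matrices have boundedly many nonzero entries per row and column. The true matrix must have nonzero entries of constant order, satisfy $\ell_\infty$ conditioning bounds, and be the sparsest square root of $\Sigma$ in a quantitative sense. With a sufficiently large logarithmic penalty, order $\log p$ observations then suffice to recover the zeros exactly, up to the order of the columns. If $\log^5p=o(n)$, the fiducial distribution is asymptotically normal over rectangles and gives simultaneous intervals for all entries of $\Sigma$ with asymptotically exact coverage. The likelihood can be unbounded in this regime. The proof is a Peierls argument built on an exact identity for the fiducial Jacobian.

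## 1. Introduction

Covariance matrices must often be estimated from far fewer observations than variables. Under sparsity, point estimators are consistent as soon as $\log p$ is small compared with $n$ [5, 17]. It is harder to show that a whole distribution of estimators can be trusted in this range.

Shi, Hannig, Lai and Lee [19] proposed such a distribution, which needs no prior. They write the data as $Y=AZ$ with $Z$ standard normal, and place the sparsity on the covariate matrix $A$. Since the zeros of $A$ are usually unknown, they sample from a penalized generalized fiducial distribution (GFD) over zero patterns and entries together. Their motivation is that sparsity should permit inference when $p>n$. Their theorems, however, hold $p$ fixed, and cover either known zeros or the conjugate clique model. The general case is supported by simulation.

We prove that the general method works with $p$ exponentially large. The assumptions are bounded sparsity, nonzero entries of constant order, $\ell_\infty$ conditioning of the covariance and the Fisher information, and a quantitative form of the statement that the truth is the sparsest square root. The penalty per entry may be anywhere between $C\log(np)$ and $n/C$. Under these conditions:

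- The GFD concentrates on the true zero pattern, and all entries of a draw are within $O(\sqrt{\log(np)/n})$ of the truth, up to the order and signs of the columns. This takes order $\log p$ observations, which is optimal.
- When $\log^5p=o(n)$, the GFD is asymptotically normal over rectangles, and its simultaneous intervals for all entries of $\Sigma$ have asymptotically exact coverage.

In fixed dimension the assumptions reduce to uniqueness of the sparsest root and nonsingular information. In growing dimension we verify them for explicit classes. One class consists of matrices near the identity, with nonzero entries bounded away from zero, on almost every pattern that contains the diagonal and has a fixed number $k\ge5$ of entries per row and column. The user needs only some fixed upper bound on $k$.

Earlier results do not reach this setting. The fiducial Bernstein–von Mises theorems of [6, 21] have fixed dimension. In the fiducial selection results of [13, 22], the true model has fewer parameters than observations, whereas here it has at least $p$. For Bayesian sparse precision matrices, the testing method of [11] gives the Frobenius rate $\sqrt{(p+s)\log p/n}$ with $s$ nonzero entries [4], which does not tend to zero when $p>n$. The total variation limit theorems of [18] require $p^5=o(n)$, or $p^2\log^3p=o(n)$ for decomposable graphs of bounded degree. Results such as [3, 14] allow $p\gg n$ by using a closed-form posterior that factorizes over cliques. For sparse $A$ itself, Abrahamsen and Rigollet [1] give an efficient point estimator for Bernoulli–Gaussian matrices, and Ng et al. [15] prove identifiability among matrices that can be permuted to triangular form. Neither gives confidence statements.

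The model has three difficulties. Its likelihood does not factorize and can be unbounded when $n<p$. Larger patterns can contain continua of exact square roots. Finally, an error in one row may lower the log-likelihood by only order $n$, while a global testing bound loses a term of order $p$ or more. We therefore follow the idea of Peierls [16] from statistical mechanics. We show that matrices that are wrong on a set $B$ of rows have fiducial mass exponentially small in $|B|$, relative to matrices with no wrong rows. To do so we erase the observations of the variables in $B$ and then restore them, at a cost of $C\log(np)$ per erased row.

Section 2 recalls generalized fiducial inference, and Section 3 gives the model and the Jacobian identity. Section 4 states the conditions and describes the GFD near the truth. Section 5 contains the main theorem, and Section 6 applies it to confidence regions. Section 7 discusses limitations. The proofs are in the appendix.

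## 2. Generalized fiducial inference

### 2.1 Brief background

Fisher [10] introduced fiducial distributions as a way to make probability statements about a parameter without a prior. The generalized version is reviewed in [12]. A GFD is usually not exact in finite samples, so its justification rests on showing that its regions have the stated frequentist coverage in the limit.

### 2.2 Generalized fiducial distribution

Suppose that the data are generated as $x=G(u,\theta)$, where $u$ has a known law. Under the $\ell_2$ norm, the GFD has density proportional to $f(x,\theta)J(x,\theta)$ [12]. Here $f$ is the likelihood and $J=\det(D^TD/n)^{1/2}$, with $D=\partial G/\partial\theta$ evaluated at the $u$ that produces $x$. When several models compete, these unnormalized densities are multiplied by a penalty and normalized jointly.

## 3. A fiducial approach to sparse covariate matrices

Let $n,p\ge2$ and $Y=AZ$, where $A$ is an invertible $p\times p$ matrix and $Z$ is a $p\times n$ matrix of independent standard normal variables. With $S=YY^T/n$ and $\Sigma=AA^T$, the likelihood is
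$$f(A)=(2\pi)^{-np/2}|\det A|^{-n}\exp\{-\tfrac n2\operatorname{tr}(\Sigma^{-1}S)\}.$$

A *pattern* is a set $M\subset\{1,\dots,p\}^2$ that contains the support of some invertible matrix. Write $M_i=\{j:(i,j)\in M\}$, and let $\mathbb R^M$ be the matrices that vanish outside $M$. The *graph* of $M$ is the bipartite graph joining row $i$ to column $j$ when $(i,j)\in M$.

### 3.1 Jacobian for the general case

Let $Z_N$ consist of the rows of $Z$ indexed by $N$, and put $J_N(Z)=\det(Z_NZ_N^T/n)^{1/2}$. The Jacobian of the pattern $M$, computed in [19], is $\prod_iJ_{M_i}(A^{-1}Y)$. Given a family $\mathfrak M$ of patterns, the penalized GFD $\Pi$ is the normalization of
$$\nu(M,dA)=e^{-\lambda|M|}f(A)\prod_{i=1}^pJ_{M_i}(A^{-1}Y)\,dA,\qquad M\in\mathfrak M,\ A\in\mathbb R^M. \tag{3.1}$$
This is the general-case distribution of [19], with a penalty $\lambda$ per entry in place of their minimum description length penalty.

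We assume that $\mathfrak M$ is closed under column permutations. A *relabeling* of $(M,A)$ permutes the columns of both and changes the signs of some columns of $A$. It preserves $\nu$ and $\Sigma$.

### 3.2 The case of more variables than observations

The Jacobian depends on the data, but as a function of $Z$ it has an exact normalization in each row.

**Proposition 3.1.** *For every $Z$ and $N$,*
$$\int_{\mathbb R^N}J_N(Z)\exp\{-\pi|a^TZ_N|_2^2/n\}\,da\le1, \tag{3.2}$$
*with equality if $Z_N$ has full row rank. If $n\ge\max_i|M_i|$, then $0<\nu(M,\mathbb R^M)<\infty$ for almost every $Y$, whatever the value of $p$.*

So the GFD exists when $n<p$, although a maximum likelihood estimator may not.

**Proposition 3.2.** *Suppose that $n<p$, that $M$ contains the diagonal, and that $M$ is strongly connected when viewed as a directed graph on $\{1,\dots,p\}$. Then $f$ is unbounded on $\mathbb R^M$ for almost every $Y$.*

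## 4. Consistency of the fiducial distribution near the truth

For a vector or matrix $X$, let $|X|_q$ be the entrywise $\ell_q$ norm. Let $\|X\|$ be the largest absolute row or column sum. This norm is submultiplicative, dominates the spectral norm, and satisfies $|XVX'|_q\le\|X\|\,|V|_q\,\|X'\|$ for $q=1,2,\infty$.

The data are generated by $A_0$, with support $M_0\in\mathfrak M$ and covariance $\Sigma_0$. Let $\mathcal I$ be the Fisher information of one observation in the model $\mathbb R^{M_0}$ at $A_0$.

**Definition 4.1.** Row $i$ of $(M,A)$ is *$\delta$-bad* if $M_i\ne(M_0)_i$ or $\max_j|(A-A_0)_{ij}|>\delta$. It is *$\tau$-misfit* if $\max_k|(AA^T-\Sigma_0)_{ik}|>\tau$. The numbers of such rows are $b_\delta$ and $h_\tau$.

Our conditions involve one integer $L\ge2$. They remain true when $L$ is increased.

**(C1)** Every $M\in\mathfrak M$ has at most $L$ entries in each row and column. The nonzero entries of $A_0$ have absolute values in $[1/L,L]$.

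**(C2)** Every principal submatrix $X$ of $\Sigma_0$ or of $\mathcal I$ is invertible, with $\|X^{-1}\|\le L$.

**(C3)** For every $\tau\in(0,1/L]$, $M\in\mathfrak M$ and $A\in\mathbb R^M$, some relabeling of $(M,A)$ satisfies
$$b_{L\tau}\le L\,(|M|-|M_0|+Lh_\tau). \tag{4.1}$$

Condition (C2) is of the same type as the $\ell_\infty$ bounds in [17]. Condition (C3) says that bad rows must be paid for, in proportion to their number, by extra entries or by errors in the covariance. It allows $\mathfrak M$ to contain other exact square roots of $\Sigma_0$. The next three propositions show when the conditions hold.

**Proposition 4.1.** *For fixed $p$, $A_0$ and $\mathfrak M$, conditions (C1)–(C3) hold for some $L$ if and only if $\mathcal I$ is nonsingular and every $(M,A)$ with $AA^T=\Sigma_0$ and $|M|\le|M_0|$ is a relabeling of $(M_0,A_0)$.*

Let $\mathfrak M_K$ be the family of all patterns with at most $K$ entries in each row and column. Call a pattern *$k$-regular* if it contains the diagonal and has exactly $k$ entries in each row and column.

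**Proposition 4.2.** *Let $\mathfrak M=\mathfrak M_K$. Suppose that the nonzero entries of $A_0$ have absolute values in $[1/L_0,L_0]$, and that its smallest singular value is at least $1/L_0$.*

*(a) If the graph of $M_0$ has no cycle of length at most $2K+2$, and no column has exactly two entries, then (C3) holds with $L=L(K,L_0)$.*

*(b) Let $5\le k\le K$ and $\eta>0$. For large $p$, at least a fraction $1-\eta$ of the $k$-regular patterns have the following property: (C3) holds with $L=L(K,L_0,\eta)$ for every such $A_0$ with that support.*

**Proposition 4.3.** *Suppose that (C1) and (C3) hold with constant $L_0$, and that the smallest singular value of $A_0$ is at least $1/L_0$. Then (C2) holds with $L=L(L_0)$ in each of the following cases.*

*(a) Balls of radius $s$ in the graph of $M_0$ have at most $L_0(1+s)^{L_0}$ vertices, as they do for banded and lattice patterns.*

*(b) $\|A_0-I\|\le1/6$, and at most $L_0$ pairs $i\ne j$ have both $(i,j)$ and $(j,i)$ in $M_0$.*

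From now on, $C$ and $1/c$ denote positive constants bounded by a fixed power of $L$. They may change from line to line. Put
$$\Lambda=\log(np),\qquad \epsilon=C_0\sqrt{\Lambda/n},\qquad \mathcal E=\{|S-\Sigma_0|_\infty\le\epsilon\}.$$
By Bernstein's inequality, we can fix such a constant $C_0\ge1$ so that $P(\mathcal E)\ge1-1/(np)$ when $n\ge C\Lambda$. Define the normalized score
$$\Delta=\mathcal I^{-1}\big[\Sigma_0^{-1}(S-\Sigma_0)\Sigma_0^{-1}A_0\big]_{M_0},$$
where $[\cdot]_{M_0}$ keeps the entries in $M_0$. Let $G\sim N(0,\mathcal I^{-1}/n)$ on $\mathbb R^{M_0}$. Finally, let
$$\mathcal N=\{(M_0,A):|A-A_0|_\infty\le\delta\},$$
where $\delta$ is a sufficiently small fixed negative power of $L$.

**Theorem 4.1.** *Assume (C1), (C2), $n\ge C\Lambda$ and $Y\in\mathcal E$. The law of $A-A_0$ under $\Pi(\cdot\mid\mathcal N)$ is within $e^{-cn}$ in total variation of the law of a random $X\in\mathbb R^{M_0}$ that can be coupled with $G$ so that*
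$$P(|X|_\infty>C\epsilon)\le\frac1{np},\qquad E|X-\Delta-G|_\infty\le\frac{C\Lambda}n.$$

## 5. Model selection

It remains to show that almost all fiducial mass lies on the relabelings of $\mathcal N$. Set $\tau=\delta/L$. Call $(M,A)$ *aligned* if it satisfies (4.1) for this $\tau$ without relabeling. For a nonempty set $B$ of rows, define
$$m_B=e^{\lambda|M_0|}\,\nu\{\text{aligned pairs whose set of $\delta$-bad rows is }B\},\qquad m_\emptyset=e^{\lambda|M_0|}\nu(\mathcal N).$$

We compare $m_B$ with $m_\emptyset$ through a quantity that does not use the rows $Y_B$ of the data. Put $\gamma=\tau/(16L^4)$. Call a pair $\{j,l\}$, possibly with $j=l$, *atypical* if $|(ZZ^T/n-I)_{jl}|>\gamma$. Let $t(Z)$ be the largest number of disjoint atypical pairs.

For $\theta\in\mathbb R^{M_0}$, let $f_B(\theta)$ be the likelihood of the remaining rows $Y_{B^c}$. Let $E_\theta$ denote expectation over a standard normal $Z$ conditioned on $(\theta Z)_{B^c}=Y_{B^c}$. Define
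$$R_B=\int f_B(\theta)\,E_\theta\Big[e^{6L^4\lambda t(Z)}\prod_{i\notin B}J_{(M_0)_i}(Z)\Big]\,d\theta. \tag{5.1}$$
In this integral the rows of $\theta$ in $B$ equal those of $A_0$, and its other entries in $M_0$ range within $\delta$ of their true values.

The first lemma erases the rows in $B$. The second bounds the cost of restoring them. Both assume (C1)–(C3) and $C\Lambda\le\lambda\le n/C$, for a sufficiently large $C$.

**Lemma 5.1.** *With probability at least $1-1/(np)$, for all nonempty $B$,*
$$1_{\mathcal E}\,m_B\le e^{(C\Lambda-\lambda/L)|B|}\,R_B\,\frac{f(A_0)}{f_B(A_0)}.$$

**Lemma 5.2.** *With probability at least $1-1/(np)$, for all nonempty $B$,*
$$1_{\mathcal E}\,R_B\,\frac{f(A_0)}{f_B(A_0)}\le e^{C\Lambda|B|}\,m_\emptyset.$$

Together they give the main result. For a draw $(M,A)$, let $A^*$ be the matrix of its relabeling in $\mathcal N$ if there is one, and let $A^*=A_0$ otherwise.

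**Theorem 5.1.** *Assume (C1)–(C3). There is a constant $C$, a fixed power of $L$, such that if*
$$C\log(np)\le\lambda\le n/C,$$
*then the following hold with probability at least $1-3/(np)$.*

*(a) With $\Pi$-probability at least $1-3/(np)$, a draw can be relabeled so that*
$$M=M_0\quad\text{and}\quad|A-A_0|_\infty\le C\sqrt{\log(np)/n}.$$

*(b) For every axis-parallel rectangle $\mathcal R\subset\mathbb R^{M_0}$,*
$$\big|\Pi(A^*-A_0-\Delta\in\mathcal R)-P(G\in\mathcal R)\big|\le C\Big(\frac{\log^3(np)}n\Big)^{1/4}.$$

For fixed $L$, any $\lambda$ with $\lambda/\log(np)\to\infty$ and $\lambda/n\to0$ is eventually admissible, so $L$ need not be known.

No method can recover the pattern from $o(\log p)$ observations. To see this, take a block diagonal matrix whose $3\times3$ blocks have columns $(1,1,1)^T$, $(0,1,0)^T$ and $(0,0,1)^T$, and permute its rows. Propositions 4.2(a) and 4.3(a) give the conditions for $\mathfrak M_3$ with a fixed $L$. There are at least $e^{cp\log p}$ inequivalent patterns, and the Kullback–Leibler divergences between their sampling laws are $O(np)$. Fano's inequality then requires $n\ge c\log p$.

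## 6. Confidence regions from the GFD

Inference on $\Sigma$ needs no relabeling. Let $\widetilde\Sigma$ be the entrywise median of $\Sigma$ under $\Pi$. For $\alpha\in(0,1)$, let $q_\alpha$ be the $1-\alpha$ quantile of $|\Sigma-\widetilde\Sigma|_\infty$ under $\Pi$. Both are determined by the GFD alone.

**Theorem 6.1.** *Consider a sequence of problems satisfying (C1)–(C3) with fixed $L$. Suppose that $\log^5p=o(n)$, $\lambda/\log(np)\to\infty$ and $\lambda/n\to0$. Then*
$$P\big(|(\Sigma_0)_{ik}-\widetilde\Sigma_{ik}|\le q_\alpha\text{ for all }i,k\big)\to1-\alpha.$$

The following case has no abstract hypotheses.

**Corollary 6.1.** *Fix $5\le k\le K$ and $a>0$, and let $\mathfrak M=\mathfrak M_K$. Draw $M_0$ uniformly among the $k$-regular patterns. Let $A_0$ be any matrix with this support, with nonzero entries at least $a$ in absolute value and $\|A_0-I\|\le1/6$. Suppose that $p\to\infty$, $\lambda/\log(np)\to\infty$ and $\lambda/n\to0$. Then the fiducial probability of $M_0$, up to column order, tends to one in probability. If also $\log^5p=o(n)$, the conclusion of Theorem 6.1 holds.*

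## 7. Discussion

Under (C1)–(C3), the GFD over unknown patterns behaves like the GFD that is told the zeros, even when the true model has far more parameters than observations. Inequality (3.2) plays the part that normalization of the prior plays in a Bayesian proof. Because it holds one row at a time, it can be applied to the bad rows alone.

Several questions remain. We do not know whether eigenvalue bounds can replace (C2) on general graphs. The constant in the penalty is not explicit, and our theorems do not cover the particular minimum description length penalty of [19]. The normal approximation is entrywise. Its errors may accumulate in statistics such as $\log\det\Sigma$, for which we make no coverage claim. Finally, the results concern the GFD itself and do not bound the mixing time of a sampler.

## 8. Appendix

In Sections 8.3–8.5, constants may depend in any way on the parameters of the proposition being proved.

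### 8.1 Proof of Proposition 3.1

If $Z_N$ has full row rank, (3.2) is a Gaussian integral with value one. Otherwise $J_N(Z)=0$. Substituting $Y=AZ$ and using Tonelli's theorem gives
$$e^{\lambda|M|}\int e^{-\pi\operatorname{tr}S}\,\nu(M,\mathbb R^M)\,dY=E\prod_{i}\int J_{M_i}(Z)e^{-\pi|a^TZ_{M_i}|_2^2/n}\,da=1.$$
So the mass is finite almost everywhere. The squared Jacobian is a rational function of $(Y,A)$, and the display shows that it is not identically zero. It is therefore nonzero almost everywhere, which gives positivity. ∎

### 8.2 Proof of Proposition 3.2

For almost every $Y$ there is a vector $v$ with no zero coordinate and $v^TY=0$. Choose a spanning tree rooted at $1$ in which each $j\ne1$ has a parent $j'$ with $(j',j)\in M$. Let $A_s$ have first column $se_1$, and $j$th column $e_j/v_j-e_{j'}/v_{j'}$ for $j\neq 1$.

The latter columns form a basis of $v^\perp$. Hence $A_s^{-1}Y$ does not depend on $s$, while $\det A_s$ is a nonzero multiple of $s$. It follows that $f(A_s)\to\infty$ as $s\to0$. ∎

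### 8.3 Proof of Proposition 4.1

Necessity follows from (C2), and from (C3) as $\tau\to0$.

Conversely, (C1) and (C2) hold for large $L$. If $L>p^2$, the right side of (4.1) exceeds $p$ unless $h_\tau=0$ and $|M|\le|M_0|$. In that case $A$ is bounded. By compactness and uniqueness, a relabeling of $A$ is arbitrarily close to $A_0$ once $\tau$ is small. Its pattern contains $M_0$, and so equals $M_0$.

Nonsingularity of $\mathcal I$ means that $\theta\mapsto\theta\theta^T$ has injective derivative on $\mathbb R^{M_0}$ at $A_0$. Thus $|A-A_0|_\infty\le L\tau$ for large $L$. ∎

### 8.4 Proof of Proposition 4.2

Let $\tau$ be small and $h=h_\tau$. Write $C_j$ and $D_l$ for the column supports of $M_0$ and $M$.

**Part (a).** Define
$$e_l=|D_l|-1-\sum_j(|D_l\cap C_j|-1)_+,\qquad x_j=\sum_l(|D_l\cap C_j|-1)_+-(|C_j|-1).$$
Then $\sum_le_l+\sum_jx_j=|M|-|M_0|$.

In the graph of $M_0$, the rows in $D_l$ and their adjacent columns span a forest, because there are no short cycles. This forest has $e_l+1$ components. So $e_l\ge0$, with equality exactly when the forest is connected.

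Suppose that $C_j$ contains no misfit row. Two rows of $C_j$ share no other column of $M_0$, so their covariance is at least $L_0^{-2}$ in absolute value. They must therefore lie in a common $D_l$. For any $i\in C_j$, the sets $D_l\cap C_j$ containing $i$ thus cover $C_j$, which gives $x_j\ge0$.

If moreover $x_j=0$, every intersection $D_l\cap C_j$ of size at least two contains $i$, and this holds for every $i\in C_j$. Hence, when $|C_j|\ge3$,
$$\text{exactly one $D_l$ meets $C_j$ in more than one row, and it contains }C_j. \tag{8.1}$$
For this $l$ and distinct $u,v\in C_j$, we have $A_{ul}A_{vl}=(A_0)_{uj}(A_0)_{vj}+O(\tau)$. The products for three rows determine each square. So on $C_j$, column $l$ of $A$ equals column $j$ of $A_0$ up to a sign and an error $O(\tau)$.

Call $D_l$ *defective* if $e_l>0$. Call $C_j$ defective if $x_j\ne0$ or it contains a misfit row. At most $Kh$ sets $C_j$ contain a misfit row, and each has $x_j\ge-K$. So the number of defective sets is at most
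$$N_*=|M|-|M_0|+2K^2h.$$
Call a row *clean* if it shares no column, of $M$ or of $M_0$, with a row of a defective set. At most $2K^3N_*$ rows are not clean.

Let $D_l$ contain a clean row, with $|D_l|\ge2$. We claim that $D_l$ equals some $C_j$. No set meeting $D_l$ is defective. The forest of $D_l$ is connected, so $D_l$ contains some $C_j$ with $|C_j|\ge3$, by (8.1).

If $D_l\ne C_j$, then $D_l$ contains a second such set $C_{j'}$ that meets $C_j$. Take $u\in C_j\setminus C_{j'}$ and $v\in C_{j'}\setminus C_j$. There are no cycles of length six, so $(\Sigma_0)_{uv}=0$. But $|A_{ul}A_{vl}|\ge c$, so another set $D_{l'}$ must contain $u$ and $v$. Its forest joins them by a path of length at most $2K-2$, which avoids columns $j$ and $j'$ by (8.1). Together with the path through $j$ and $j'$, this gives a cycle of length at most $2K+2$. The contradiction proves the claim.

Now match each $C_j$ containing a clean row to an equal $D_l$. For $|C_j|\ge3$, such a set exists by (8.1) and the claim. For $C_j=\{i\}$, comparison of the $(i,i)$ entries of $AA^T$ and $\Sigma_0$ shows that some $D_l$ equals $\{i\}$. The matching is injective, since invertibility allows at most one $C_j$ equal to $\{i\}$.

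At most $2K^4N_*$ columns of $M_0$ are unmatched, and the same number of columns of $M$. Complete the matching arbitrarily. A clean row that lies in none of these unmatched columns has the correct support. After a choice of signs, its entries are correct up to $O(\tau)$; for a singleton column this follows from the diagonal entry. Therefore $b_{C\tau}\le CN_*$, which gives (C3).

**Part (b).** We use a standard consequence of the configuration model. In the graph of a uniform $k$-regular pattern, a fixed graph with $v$ vertices and $e$ edges has $O(p^{v-e})$ copies in expectation. Hence, for some $m=m(K,\eta)$ and large $p$, the following hold with probability at least $1-\eta$:

- There are at most $m$ cycles of length at most $2K+2$.
- No connected subgraph below a prescribed constant size has more edges than vertices.

Delete one row from each short cycle. By the second property, each column of $M_0$ loses at most one entry. Apply the argument of (a) to the remaining rows. At most $Km$ sets $D_l$ become empty; they have $e_l=-1$ and stay unmatched. The difference $|M|-|M_0|$ changes by at most $Km$. Counting the deleted rows as bad, we get
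$$b_{C\tau}\le C\{|M|-|M_0|+C(h+m)\}.$$
This gives (4.1) for large $L$, unless $h=0$ and $|M|\le|M_0|$.

In that remaining case, the number of bad rows is bounded. So is the size of the set $\mathcal J$ of columns meeting them in $M$ or $M_0$. The other columns have the correct support and are correct up to $O(\tau)$. Let $X$ and $X_0$ consist of the columns $\mathcal J$ of $A$ and $A_0$. They have boundedly many nonzero rows, and $XX^T=X_0X_0^T+O(\tau)$.

Their singular values are therefore bounded below. Multiplying on the right by $X(X^TX)^{-1}$ gives $X=X_0V+O(\tau)$ with $V$ bounded. Substituting back gives $VV^T=I+O(\tau)$. We may thus take $V$ orthogonal.

By the second property above, any $s\ge2$ columns of $X_0$ meet at least $(k-1)s$ rows. At least $(k-2)s\ge k+1$ of these rows meet exactly one of the $s$ columns.

Suppose that $l\in\mathcal J$ has $|D_l|\le k$, and let $v$ be column $l$ of $V$. Then $X_0v$ is $O(\tau)$ outside $D_l$. As long as two or more columns remain, some row outside $D_l$ meets exactly one of them. The corresponding coordinate of $v$ is $O(\tau)$, and we remove that column. This is the unique-neighbor argument used for expander codes [20].

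In the end only one coordinate $j$ remains. Hence column $l$ of $A$ equals column $j$ of $A_0$ up to a sign and $O(\tau)$, and $D_l=C_j$.

Every column of $M$ thus has at least $k$ entries. Since $|M|\le kp$, all have exactly $k$. Distinct $l$ give distinct $j$ because $V$ is orthogonal. So $|M|=|M_0|$, and a relabeling has $b_{C\tau}=0$. ∎

### 8.5 Proof of Proposition 4.3

For $V\in\mathbb R^{M_0}$, write $\mathcal LV=VA_0^T+A_0V^T$. We first show that $\mathcal I\succeq cI$.

Fix $u>0$, and apply (C3) to $A_0+sV$ with $\tau=su$ and $s\to0$. For small $s$, a row can avoid being bad only if the relabeling fixes that row of $A_0$. Denoting rows by subscripts, we obtain
$$\#\{i:|V_i|_\infty>L_0u\}\le L_0^2\,\#\{i:|(\mathcal LV)_i|_\infty\ge u\}.$$
Integration against $2u\,du$ gives $|V|_2^2\le C|\mathcal LV|_2^2$. Hence $V^T\mathcal IV=\frac12|A_0^{-1}(\mathcal LV)A_0^{-T}|_2^2\ge c|V|_2^2$. We also use the formula
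$$\mathcal I_{ij,kl}=(\Sigma_0^{-1})_{ik}1_{\{j=l\}}+(A_0^{-1})_{li}(A_0^{-1})_{jk}. \tag{8.2}$$

(a) We use the argument of Combes and Thomas [9]. Suppose that $X\succeq cI$ has entries decaying exponentially in graph distance. On each component, conjugate $X$ by the diagonal matrix with entries $e^{s\operatorname{dist}(a,\cdot)}$, for a fixed index $a$. By polynomial growth, this changes $X$ by $O(s)$ in norm. For small $s$, the conjugated inverse is therefore bounded. So $X^{-1}$ decays exponentially, and $\|X^{-1}\|\le C$.

Apply this first to the principal submatrices of $\Sigma_0$. It shows that $A_0^{-1}=A_0^T\Sigma_0^{-1}$ decays exponentially. By (8.2), so does $\mathcal I$, with coordinate $(i,j)$ placed at row $i$. Now apply it to the principal submatrices of $\mathcal I$.

(b) A Neumann series handles $\Sigma_0$, since $\|\Sigma_0-I\|\le13/36$. Also $\|A_0^{-1}-I\|\le1/5$. By (8.2), $\mathcal I$ differs from its value at the identity by at most $2(1.2^2-1)=0.88$ in norm.

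Omit the boundedly many coordinates $(i,j)$ with $i\ne j$ and $(j,i)\in M_0$. On the other coordinates, the value at the identity is diagonal with entries $1$ or $2$, so a Neumann series applies to every principal submatrix. Restore the omitted coordinates by block inversion. The Schur complement has bounded size and eigenvalues at least $c$, so the inverse remains bounded in $\|\cdot\|$. ∎

### 8.6 Two auxiliary lemmas

Assume (C1) and (C2). The hypothesis $n\ge C\Lambda$ makes $\epsilon$ as small as needed.

Let $\mathbb D=\{\theta\in\mathbb C^{M_0}:|\theta-A_0|_\infty<r\}$, where $r$ is a small constant. Transposes are taken without conjugation. Let $\Omega_B(\theta)$ be the inverse of the $B^c\times B^c$ block of $\theta\theta^T$, padded with zeros, and let $\Gamma(\theta)=\theta^{-1}S\theta^{-T}$. Define
$$Q_B=\tfrac12\log\det(\theta\theta^T)_{B^cB^c}+\tfrac12\operatorname{tr}(\Omega_B\Sigma_0),\qquad W_B=\tfrac12\operatorname{tr}\{\Omega_B(S-\Sigma_0)\},$$
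$$g=\tfrac12\sum_i\log\det\Gamma_{(M_0)_i(M_0)_i},\qquad U_B=Q_B+W_B-g/n.$$
For real $\theta$, the Jacobian is $e^g$, and $f_B$ is proportional to $e^{-n(Q_B+W_B)}$. The function $Q_B$ does not depend on the data.

**Lemma 8.1.** *For $Y\in\mathcal E$ and every $B$, these functions are holomorphic on $\mathbb D$. They satisfy $\nabla Q_B(A_0)=0$ and*
$$|\nabla Q_B|_\infty+|\nabla g|_\infty\le C,\qquad|\nabla W_B|_\infty\le C\epsilon, \tag{8.3}$$
$$|\nabla Q_B-\nabla Q_\emptyset|_1\le C|B|,\qquad|W_B-W_\emptyset|\le C\epsilon|B|,\qquad|\nabla^2Q_B(A_0)-\mathcal I|_1\le C|B|. \tag{8.4}$$
*For $|\theta-A_0|_\infty\le r/2$,*
$$\|\nabla^2Q_B\|\le C,\qquad\|\nabla^2Q_B(\theta)-\nabla^2Q_B(A_0)\|\le C|\theta-A_0|_\infty,\qquad\|\nabla^2U_B-\nabla^2Q_B\|\le C\epsilon. \tag{8.5}$$

*Proof.* We have $\|A_0\|\le L^2$ and $\|A_0^{-1}\|=\|A_0^T\Sigma_0^{-1}\|\le L^3$. For small $r$, we have $\|\theta\theta^T-\Sigma_0\|\le1/(2L)$, and Neumann series give $\|\theta^{-1}\|\le2L^3$ and $\|\Omega_B\|\le2L$. Moreover,
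$$|\Gamma-I|_\infty=|\theta^{-1}(S-\theta\theta^T)\theta^{-T}|_\infty\le C(r+\epsilon)\le\frac1{2L}. \tag{8.6}$$
So all the determinants are nonzero on $\mathbb D$.

The gradients of $Q_B$, $W_B$ and $g$ are the restrictions to $M_0$ of
$$\Omega_B(\theta\theta^T-\Sigma_0)\Omega_B\theta,\qquad-\Omega_B(S-\Sigma_0)\Omega_B\theta,\qquad-\theta^{-T}V\Gamma.$$
Here $V$ is the sum of the padded inverses of the blocks $\Gamma_{(M_0)_i(M_0)_i}$, so $\|V\|\le2L$. This proves (8.3) and $\nabla Q_B(A_0)=0$.

The matrix $I-\Omega_B\theta\theta^T$ has bounded norm, and its columns outside $B$ vanish. Since $\Omega_\emptyset-\Omega_B=(I-\Omega_B\theta\theta^T)\Omega_\emptyset$, we get
$$|\Omega_\emptyset-\Omega_B|_1\le C|B|.$$
The first two bounds in (8.4) follow. For the third, note that at $A_0$
$$(\nabla^2Q_B)_{ij,kl}=(\Omega_B)_{ik}(A_0^T\Omega_BA_0)_{lj}+(\Omega_BA_0)_{il}(\Omega_BA_0)_{kj},$$
which equals $\mathcal I_{ij,kl}$ when $B=\emptyset$. Replace $\Omega_B$ by $\Omega_\emptyset$ one factor at a time. In each difference, one factor has $\ell_1$ norm at most $C|B|$ and the other has bounded entries. Each entry of the former occurs for at most $L^2$ pairs of coordinates in $M_0$. This proves (8.4).

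Finally, apply Cauchy's estimates to each coordinate of the gradients in (8.3), in directions of unit $\ell_\infty$ norm. The first derivatives bound the absolute row sums of the Hessians, and the second derivatives bound their variation. This gives (8.5). ∎

Put $\kappa=1/(14L)$. Fix $\rho\le r/8$ so small that the middle bound in (8.5) is at most $\kappa/3$ when $|\theta-A_0|_\infty\le3\rho$. We will take $\delta\le\rho/2$.

**Lemma 8.2.** *Let $H$ be positive definite, of order at most $p^2$, with $\|H^{-1}\|\le L$. Let $U$ be smooth on $\{|x|_\infty\le2\rho\}$, with $\|\nabla^2U-H\|\le\kappa$ and $|\nabla U(0)|_\infty\le C\epsilon$.*

*Then there is a random vector $X$ whose density is proportional to $e^{-nU}$ on $\{|x|_\infty\le\rho\}$, such that*
$$E|X|_\infty^2\le\epsilon'^2/4,\qquad E\,e^{cn\,d(X)^2}\le2. \tag{8.7}$$
*Here $\epsilon'=C\epsilon$, and $d(x)$ is the Euclidean distance from $x$ to the cube $\{|x|_\infty\le\epsilon'\}$.*

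*If also $\|\nabla^2U(x)-H\|\le C(\epsilon+|x|_\infty)$, then $X$ can be coupled with $G_H\sim N(0,H^{-1}/n)$ so that*
$$E|X+H^{-1}\nabla U(0)-G_H|_\infty\le C\epsilon^2.$$

*Proof.* Choose a smooth $\psi$ with $\psi(s)=s$ on $[-\rho,\rho]$, and with $|\psi|\le2\rho$, $0\le\psi'\le1$ and $|\psi''|\le2/\rho$. Put $V_0(x)=U(x)-x^THx/2$ and $V(x)=V_0(\psi(x))$, where $\psi$ acts on each coordinate. Let $X$ have density proportional to $\exp\{-n(x^THx/2+V(x))\}$.

We may assume that $|\nabla U(0)|_\infty\le\kappa\rho$. Then $|\nabla V_0|_\infty\le3\kappa\rho$, and
$$|\nabla V(x)|_\infty\le C\epsilon+\kappa|x|_\infty,\qquad\|\nabla^2V\|\le7\kappa=\frac1{2L}.$$

The law of $X$ is invariant for the Langevin equation
$$dX_s=-\{X_s+H^{-1}\nabla V(X_s)\}\,ds+\sqrt{2/n}\,H^{-1/2}d\beta_s,$$
where $\beta$ is Brownian motion. The drift is Lipschitz. For the stationary solution, variation of constants gives
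$$X_0=G_H-\int_{-\infty}^0e^sH^{-1}\nabla V(X_s)\,ds. \tag{8.8}$$
Let $\sigma^2=E|X|_\infty^2$. Since $E|G_H|_\infty^2\le C\epsilon^2$, Minkowski's inequality gives $\sigma\le C\epsilon+\sigma/14$. This proves the first part of (8.7). In particular, the cube of radius $\epsilon'$ has probability at least $3/4$.

Since $H\succeq I/L$, the negative log density of $X$ has Hessian at least $nI/(2L)$. Gaussian isoperimetry for strongly log-concave measures [2] gives $P(d(X)>s)\le e^{-ns^2/(4L)}$. This proves the second part of (8.7).

Under the extra hypothesis, $|\nabla V(x)-\nabla U(0)|_\infty\le C(\epsilon+|x|_\infty)|x|_\infty$. For $|x|_\infty\le\rho$ this follows by integration, and elsewhere it follows because $\nabla V$ is bounded. Substitute this into (8.8) and use (8.7). ∎

### 8.7 Proof of Theorem 4.1

By Lemma 8.1, all of Lemma 8.2 applies to $U(x)=U_\emptyset(A_0+x)$ and $H=\mathcal I$. The conditional fiducial law is the law of $X$ given $|X|_\infty\le\delta$.

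By (8.7), $P(|X|_\infty>\epsilon'+s)\le2e^{-cns^2}$. Taking $s=\delta/2$ gives the total variation bound, and taking $s=C\epsilon$ gives the tail bound. Finally,
$$-\mathcal I^{-1}\nabla U(0)=\Delta+\mathcal I^{-1}\nabla g(A_0)/n,$$
and the last term has entries at most $C/n$. ∎

### 8.8 Proof of Lemma 5.1

Let $Y\in\mathcal E$, let $(M,A)$ be aligned with bad set $B$, and put $Z=A^{-1}Y$. Write $a_i$ for the rows of $A$. We first show that $h_\tau\le6L^3t(Z)$.

Suppose that $M_i\cup M_k$ contains no atypical pair. On this set, $ZZ^T/n$ is within $2L\gamma\le1/2$ of the identity in norm. Hence $|a_i|_2^2\le2S_{ii}\le4L^3$, and the same holds for $a_k$. It follows that
$$|(AA^T-\Sigma_0)_{ik}|\le8L^4\gamma+\epsilon\le\tau.$$

A largest disjoint family of atypical pairs covers at most $2t(Z)$ columns, and every atypical pair meets these columns. At most $2Lt(Z)$ rows of $M$ meet them. Each entry of $AA^T-\Sigma_0$ exceeding $\tau$ in absolute value has one of these rows as an index. Since each row of $AA^T-\Sigma_0$ has at most $2L^2$ nonzero entries, $h_\tau\le6L^3t(Z)$.

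By (4.1), the penalty therefore satisfies
$$e^{-\lambda(|M|-|M_0|)}\le e^{-\lambda|B|/L}\,e^{6L^4\lambda t(Z)}. \tag{8.9}$$
Also,
$$1_{\mathcal E}\le e^{C|B|}\prod_{i\in B}e^{-\pi S_{ii}},\qquad S_{ii}=|a_i^TZ|_2^2/n.$$

Insert both bounds into $1_{\mathcal E}m_B$. Drop alignment and the requirement that the rows in $B$ be bad, and integrate over $Y_B$ with $Y_{B^c}$ fixed. For invertible $A$ and nonnegative $\phi$,
$$\int f(A)\,\phi(A^{-1}Y)\,dY_B=f_B(\theta)\,E_\theta\phi(Z),$$
where $\theta$ agrees with $A$ outside $B$. Neither $f_B(\theta)$ nor this conditional law depends on the rows of $A$ in $B$.

By Tonelli's theorem, we may integrate over those rows inside $E_\theta$. By (3.2), each contributes at most one. There are at most $p^{L|B|}$ choices for their supports. Hence
$$\int1_{\mathcal E}\,m_B\,dY_B\le e^{(C\Lambda-\lambda/L)|B|}R_B.$$

The true conditional density of $Y_B$ is $f(A_0)/f_B(A_0)$. So the left side is the conditional expectation of $1_{\mathcal E}m_Bf_B(A_0)/f(A_0)$ given $Y_{B^c}$. Markov's inequality gives the asserted bound, with a larger $C$, except with probability $(np)^{-2|B|}$. The sum of these probabilities over nonempty $B$ is at most $1/(np)$. ∎

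### 8.9 Proof of Lemma 5.2

Fix a nonempty $B$. Integrals over an empty set of coordinates mean evaluation. In Steps 1–4 we take $Y\in\mathcal E$.

**Step 1: fixing the coordinates that lose information.** Erasing $Y_B$ may destroy identifiability. We restore convexity by fixing at most $C|B|$ coordinates.

Let $T\subset M_0$ contain the coordinates in the rows $B$. Add to it each coordinate whose row of $\nabla^2Q_B(A_0)-\mathcal I$ has absolute sum greater than $\kappa/3$. By (8.4), $|T|\le C|B|$. Put $F=M_0\setminus T$ and $H=\mathcal I_{FF}$. By (8.5), the $F\times F$ blocks of $\nabla^2Q_B$ and $\nabla^2U_B$ are within $\kappa$ of $H$ in norm whenever $|\theta-A_0|_\infty\le3\rho$.

Let $\mathcal W$ be the set of $w\in\mathbb R^T$ that vanish in the rows $B$ and satisfy $|w|_\infty\le\delta$. For $w\in\mathcal W$, consider the map
$$x\mapsto x-H^{-1}\nabla_FQ_B(A_0+w+x),\qquad x\in\mathbb R^F,\ |x|_\infty\le\rho/2.$$
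In both $\ell_1$ and $\ell_\infty$, it is $1/14$-Lipschitz in $x$ and $C$-Lipschitz in $w$. It vanishes at $x=w=0$. For small $\delta$, it therefore maps the cube into itself and has a unique fixed point $x_w$.

The matrix $\theta_w=A_0+w+x_w$ does not depend on the data. It satisfies
$$\nabla_FQ_B(\theta_w)=0,\qquad|\theta_w-A_0|_\infty\le\rho/2,\qquad|\theta_w-\theta_{w'}|_1\le C|w-w'|_1. \tag{8.10}$$
In particular, $|\theta_w-A_0|_1\le C|B|$.

Every $\theta$ in (5.1) has the form $\theta_w+x$ with $x\in\mathbb R^F$ and $|x|_\infty\le\rho$. By (8.3) and (8.10), Lemma 8.2 applies to $U(x)=U_B(\theta_w+x)$. Define
$$D_w=|(\theta_w\theta_w^T-\Sigma_0)_{B^cB^c}|_2^2.$$

**Step 2: atypical pairs.** Under $E_\theta$ we can write $Z=\bar Z+P\Xi$, where
$$\bar Z=\theta^T\Omega_BY,\qquad P=I-\theta^T\Omega_B\theta,$$
and $\Xi$ is a standard normal $p\times n$ matrix. The matrix $P$ is an orthogonal projection, and the rows of $\bar Z$ have length at most $C\sqrt n$. Moreover,
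$$E_\theta(ZZ^T/n)-I=\theta^T\Omega_B(S-\theta\theta^T)\Omega_B\theta. \tag{8.11}$$

Split $x$ into a part of $\ell_\infty$ norm at most $\epsilon'$ and a part of $\ell_2$ norm $d(x)$. Use this in
$$S-\theta\theta^T=(S-\Sigma_0)+(\Sigma_0-\theta_w\theta_w^T)-x\theta^T-\theta_wx^T.$$
It follows that (8.11) is the sum of a matrix with entries at most $C\epsilon\le\gamma/4$ and a matrix with squared $\ell_2$ norm at most $C(D_w+d(x)^2)$. Hence
$$t(Z)\le C(D_w+d(x)^2)+t',$$
where $t'$ is the largest number of disjoint pairs on which $ZZ^T/n$ differs from its conditional mean by more than $\gamma/2$.

Fix $s$ disjoint pairs and a sign for each. Let $V$ be the symmetric matrix with these signs at these positions. Then $\|V\|\le1$ and $|V|_2^2\le2s$. The variable $\langle V,ZZ^T-E_\theta ZZ^T\rangle$ is the sum of two terms. One is the normal variable $2\langle PV\bar Z,\Xi\rangle$, with variance at most $Cns$. The other is the centered quadratic form $\langle PVP,\Xi\Xi^T-nI\rangle$.

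By the normal tail bound and Bernstein's inequality, their sum exceeds $ns\gamma/2$ with probability at most $3e^{-cns}$. Thus $t'\ge s$ has probability at most $3(2p^2e^{-cn})^s$. Since $\lambda,\Lambda\le n/C$,
$$E_\theta\,e^{12L^4\lambda t(Z)}\le2\exp\{C\lambda(D_w+d(x)^2)\}. \tag{8.12}$$

**Step 3: the Jacobian.** Put $Z^\circ=\theta^{-1}Y$. Then $Z-Z^\circ=\theta^{-1}(\theta Z-Y)$, and $\theta Z-Y$ vanishes outside the rows $B$. Summing over rows gives
$$n^{-1/2}\sum_j|Z_j-Z_j^\circ|_2\le C(|B|+\xi),\qquad\xi=n^{-1/2}\sum_{i\in B}|(\theta P\Xi)_i|_2.$$

Let $N=(M_0)_i$. By (8.6), the singular values of $Z_N^\circ/\sqrt n$ are at least $1/2$. Weyl's inequality therefore gives
$$\log J_N(Z)\le\log J_N(Z^\circ)+2Ln^{-1/2}\sum_{j\in N}|Z_j-Z_j^\circ|_2.$$
Each $j$ occurs for at most $L$ rows, and $J_N(Z^\circ)\ge2^{-L}$ for the omitted rows in $B$. Consequently,
$$\prod_{i\notin B}J_{(M_0)_i}(Z)\le\exp\{g(\theta)+C(|B|+\xi)\}.$$

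The variable $\xi$ has mean at most $C|B|$ and is $C\sqrt{|B|/n}$-Lipschitz in $\Xi$. By Gaussian concentration, its exponential moments of constant order are at most $e^{C|B|}$. The Cauchy–Schwarz inequality and (8.12) now bound the expectation in (5.1) by
$$\exp\{g(\theta)+C|B|+C\lambda(D_w+d(x)^2)\}.$$

Integrate over $x$. Since $C\lambda\le cn$, the bounds (8.7) remove the factor $e^{C\lambda d(x)^2}$ and restrict the integral to the small cube, at the cost of a factor $8/3$. Thus
$$R_B\le e^{C|B|}\int_{\mathcal W}e^{C\lambda D_w}\int_{|x|_\infty\le\epsilon'}f_B(\theta_w+x)\,e^{g(\theta_w+x)}\,dx\,dw. \tag{8.13}$$

**Step 4: translation to the truth.** For $x\in\mathbb C^F$ with $|x|_\infty<r/2$, define
$$\Phi(x)=Q_B(\theta_w+x)-Q_\emptyset(A_0+x),\qquad\Psi(x)=W_B(\theta_w+x)-W_\emptyset(A_0+x).$$
By (8.3), replacing $\theta_w$ by $A_0$ changes $\Phi$ by at most $C|B|$, and $\Psi$ by at most $C\epsilon|B|$. Together with (8.4), this gives
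$$|\Phi(x)-\Phi(0)|\le C|B|,\qquad|\Psi(x)|\le C\epsilon|B|.$$

By (8.10), $\nabla\Phi(0)=0$. The Schwarz lemma on complex lines through the origin therefore gives
$$|\Phi(x)-\Phi(0)|\le C|B|\,|x|_\infty^2,\qquad|\Psi(x)-\Psi(0)|\le C\epsilon|B|\,|x|_\infty.$$
Also $|g(\theta_w+x)-g(A_0+x)|\le C|B|$. Since $n\epsilon^2\le C\Lambda$, for real $x$ with $|x|_\infty\le\epsilon'$ we obtain
$$\frac{f_B(\theta_w+x)\,e^{g(\theta_w+x)}}{f_B(\theta_w)}\le e^{C\Lambda|B|}\,\frac{f(A_0+x)\,e^{g(A_0+x)}}{f(A_0)}.$$

Moving each coordinate in $T$ by at most $1/n$ changes $nU_\emptyset$ by at most $C|T|$. These moves stay inside $\mathcal N$, so
$$\int_{|x|_\infty\le\epsilon'}f(A_0+x)\,e^{g(A_0+x)}\,dx\le n^{|T|}e^{C|T|}m_\emptyset.$$
The volume of $\mathcal W$ is at most one. Hence (8.13) yields
$$R_B\,\frac{f(A_0)}{f_B(A_0)}\le e^{C\Lambda|B|}\,m_\emptyset\,\sup_{w\in\mathcal W}e^{C\lambda D_w}\frac{f_B(\theta_w)}{f_B(A_0)}. \tag{8.14}$$

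**Step 5: the remaining likelihood ratio.** Let $\mu_j\in[1/2,2]$ be the eigenvalues of $\theta_w\theta_w^T$ relative to $\Sigma_0$, both restricted to $B^c$. Since $\theta_w$ is not random, the Gaussian Hellinger affinity gives
$$E\Big\{\frac{f_B(\theta_w)}{f_B(A_0)}\Big\}^{1/2}=\prod_j\Big(\frac{2\sqrt{\mu_j}}{1+\mu_j}\Big)^{n/2}\le e^{-cnD_w}.$$

Take a grid in $\mathcal W$ of mesh $1/n$, with at most $(3n)^{|T|}$ points. By Markov's inequality and a union bound,
$$\frac{f_B(\theta_w)}{f_B(A_0)}\le\exp\{-cnD_w+C\Lambda|B|\} \tag{8.15}$$
holds on the grid, except with probability $(np)^{-2|B|}$.

On $\mathcal E$, rounding $w$ to the grid changes $\log f_B(\theta_w)$ and $nD_w$ by at most $C|T|$, by (8.3) and (8.10). So (8.15) extends to all of $\mathcal W$. Since $C\lambda\le cn$, the supremum in (8.14) is at most $e^{C\Lambda|B|}$. A union bound over $B$ completes the proof. ∎

### 8.10 Proof of Theorem 5.1

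Work on the intersection of $\mathcal E$ with the events of Lemmas 5.1 and 5.2. It has probability at least $1-3/(np)$. The constants in the conclusions of those lemmas do not depend on $\lambda$. Once $\lambda/\Lambda$ is large enough, they give $m_B\le e^{-\lambda|B|/(2L)}m_\emptyset$. Hence
$$\sum_{B\ne\emptyset}\frac{m_B}{m_\emptyset}\le(1+e^{-\lambda/(2L)})^p-1\le\frac1{np}.$$

A nontrivial relabeling changes some column of $A_0$ by $A_0v$ with $|v|_\infty\ge1$, and so by at least $L^{-3}$ in $\ell_\infty$. For $\delta<L^{-3}/2$, the $2^pp!$ relabelings of $\mathcal N$ are therefore disjoint.

By (C3), their complement is covered by the $2^pp!$ relabelings of the aligned pairs with a nonempty bad set. Since $\nu$ is invariant, this complement has $\Pi$-probability at most $1/(np)$. Conditionally on the union of the relabelings of $\mathcal N$, the matrix $A^*$ has law $\Pi(\cdot\mid\mathcal N)$. Part (a) now follows from Theorem 4.1.

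For (b), we use Nazarov's inequality [7, Lemma A.1]. If $V\in\mathbb R^d$ is centered normal with all variances at least $\sigma^2$, then
$$P(V\le y+s)-P(V\le y)\le C\sigma^{-1}s\sqrt{\log(2d)}$$
for all $y\in\mathbb R^d$ and $s>0$, with an absolute constant. It applies to $\sqrt n(G,-G)$, because $\|\mathcal I\|\le C$.

With the coupling of Theorem 4.1 and Markov's inequality, the error in (b) is at most
$$\frac{C\Lambda}{s\sqrt n}+Cs\sqrt\Lambda+\frac2{np}.$$
Take $s=(\Lambda/n)^{1/4}$. ∎

### 8.11 Proof of Theorem 6.1 and Corollary 6.1

Recall that $\mathcal LV=VA_0^T+A_0V^T$. Each entry of $\sqrt n\,\mathcal LG$ is either identically zero or has variance in $[c,C]$. This follows from (C1) and the eigenvalue bounds on $\mathcal I$. By Nazarov's inequality, the distribution function $F_n$ of $\sqrt n|\mathcal LG|_\infty$ is $C\sqrt\Lambda$-Lipschitz.

Put $\eta=\Lambda^{1/2}n^{-1/4}$, so that $\eta\sqrt\Lambda\to0$. Work on the event of Theorem 5.1. We have
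$$(A_0+X)(A_0+X)^T-\Sigma_0=\mathcal LX+XX^T.$$
By Theorem 4.1 and Markov's inequality, a fiducial draw can therefore be coupled with $G$ so that
$$\sqrt n\,|\Sigma-\Sigma_0-\mathcal L\Delta-\mathcal LG|_\infty\le C\eta,$$
except with probability $C\eta$.

The entries of $\sqrt n\,\mathcal LG$ are centered normal with bounded variance. Comparing medians entry by entry gives
$$\sqrt n\,|\widetilde\Sigma-\Sigma_0-\mathcal L\Delta|_\infty\le C\eta. \tag{8.16}$$
So the fiducial distribution function of $\sqrt n|\Sigma-\widetilde\Sigma|_\infty$ is uniformly within $C\eta\sqrt\Lambda$ of $F_n$. Hence $F_n(\sqrt n\,q_\alpha)\to1-\alpha$ in probability.

Under sampling, $\sqrt n\,\mathcal L\Delta$ is a normalized sum of $n$ independent, identically distributed centered vectors, with the same covariance as $\sqrt n\,\mathcal LG$. Each coordinate of a summand is a combination, with bounded $\ell_1$ weights, of centered products of normal variables. The coordinates are therefore uniformly subexponential.

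We use [8, Theorem 2.1]. For such sums in $\mathbb R^d$, with variances bounded below, the distribution function of the largest coordinate is within $O((\log^5(dn)/n)^{1/4})$ of its Gaussian counterpart. Apply this to the entries that are not identically zero, together with their negatives. With (8.16), it shows that $F_n(\sqrt n|\widetilde\Sigma-\Sigma_0|_\infty)$ is asymptotically uniform on $[0,1]$. This proves Theorem 6.1.

For the corollary, note that each pair in Proposition 4.3(b) gives a cycle of length four, and the number of these cycles is bounded in probability. By Propositions 4.2(b) and 4.3(b), for every $\zeta>0$ there is a fixed $L$ such that (C1)–(C3) hold with probability at least $1-\zeta$ for large $p$. Apply Theorems 5.1 and 6.1, whose bounds are uniform for fixed $L$, and let $\zeta\to0$. ∎
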